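# EXACT SOLUTION OF WEIGHTED TCHEBYCHEFF PROGRAMS WITH A PERTURBED IDEAL VECTOR FOR DYNAMIC PROGRAMS WITH A FIXED NUMBER OF OBJECTIVES

Claude

*Autonomous unpublished manuscript*

Consider a fixed number of additive objectives over the solutions of a dynamic programming recursion of polynomial size, such as the paths of an acyclic network or the subsets of a set of items. The weighted Tchebycheff program is NP-hard in this setting. For positive weights, we solve it exactly, in deterministic time polynomial in the input and 1/ε, provided the algorithm may raise the ideal criterion vector by an amount of its own choosing, at most ε times the optimal distance. For objectives with nonnegative coefficients, we obtain a (1+ε)-approximation of the nondominated set whose members are all exactly nondominated. Both results follow from a theorem on programs with a fixed number of nonnegative side constraints: an exact optimum can be computed for some right-hand side within relative distance ε of any given feasible one.

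*Key words:* Multiple Objective Programming, Tchebycheff Metrics, Efficient Solutions, Dynamic Programming, Knapsack Problems, Approximation Schemes.

## 1. Introduction

This paper concerns the cost of sampling the nondominated set of the discrete program

$$\max\ \{f_1(P)=z_1\},\ \dots,\ \max\ \{f_k(P)=z_k\},\qquad \text{s.t. } P\in S.$$

Here k is fixed, the $f_i$ are additive, and S is generated by a dynamic programming recursion as defined in Section 2. A solution is *efficient*, and its criterion vector *nondominated*, if no solution is at least as good in every objective and better in one. Let N be the set of nondominated vectors.

The interactive procedure of Steuer and Choo [15] rests on two properties of weighted Tchebycheff programs: their solutions are nondominated, and they reach all of N, including its unsupported points. The price is that every sample point requires the exact solution of an NP-hard program. An approximate solution may be dominated.

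That procedure, however, does not depend on the precise values of its parameters. Its weights are drawn at random, and its ideal vector may be placed slightly above the individual maxima. We show that this freedom removes the hardness. Each of the following can be computed deterministically, in time polynomial in the input and $1/\varepsilon$:

(i) an exact optimum of the augmented or lexicographic Tchebycheff program with given positive weights, for an ideal vector that the algorithm has moved by at most ε times the optimal distance (Theorem 3.3);

(ii) for objectives with nonnegative coefficients, a set of efficient solutions that approximates every solution within the factor $1+\varepsilon$ (Corollary 3.5);

(iii) for one objective and a fixed number of side constraints with nonnegative coefficients, an exact optimum for a right-hand side that the algorithm has relaxed by a relative amount of at most ε, or a correct report of infeasibility (Theorem 3.2).

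For example, given a knapsack problem with capacity b, we find a capacity between b and $(1+\varepsilon)b$ together with a packing that is exactly optimal for that capacity.

The closest classical result is due to Everett [9]: a maximizer of a Lagrangian is exactly optimal for the resources it consumes. This reaches only supported points, which may all be far from the target. Approximation schemes reach every part of N (Warburton [16], Papadimitriou and Yannakakis [13]) and approximate the Tchebycheff distance (Aissi, Bazgan and Vanderpooten [1]), but they may return dominated solutions. The same is true of the dual restricted problem of Diakonikolas and Yannakakis [7] and the one-exact sets of Herzel et al. [10]. There, a solution uses a relaxed budget but is only guaranteed to match the optimum for the original budget. See also Bazgan et al. [4]. Exact optima have been obtained after rounding coefficients (Orlin, Schulz and Sengupta [12]) or perturbing them at random (Beier and Vöcking [5], Röglin and Teng [14]). Both operations change N, whereas our perturbations leave it unchanged. We know of no earlier polynomial algorithm for (i), (ii) or (iii) on knapsack or shortest path problems, even with two objectives or one constraint.

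The strategy is to press a convex function down onto the feasible points with increasing precision. Where this function is nearly affine, a coarsely rounded recursion is accurate enough. Where it bends, we restrict attention to a smaller region and round more finely. An exchange argument shows that different regions need different partial solutions, so that some region always has a small recursion.

Several ideas are adapted from elsewhere. Minimizing the integral of a convex majorant appears as the dual of a persuasion problem in Dworczak and Martini [8]. Our subdivision is modelled on the cap coverings of Bárány and Larman [2] and on the usual region growing argument. The exchange argument uses the sum and difference coordinates of Minty [11].

Section 2 defines the programs. Section 3 derives (i)–(iii) from one basic theorem, whose proof occupies Sections 4 to 7. Section 8 discusses the limits of the results.

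## 2. Recursions and weighted Tchebycheff programs

A *recursion* is an acyclic network with an output node o. Every node is a *leaf*, a *choice node* or a *sum node*, and the last two kinds have two inputs each. A *derivation* of a node is a tree rooted at that node, obtained by following one input at each choice node and both inputs at each sum node. The *solutions* $P\in S$ are the derivations of o.

An *additive function* assigns rational labels to the leaves. Its value on a derivation is the sum of the labels of its leaves, counted with multiplicity. Let n bound both the number of nodes and the size of every derivation. The *size* of an instance is n plus the binary length of its data.

Recursions of polynomial size generate the subsets of a set of items, the allocations of items to k agents, and the paths between two nodes of an acyclic network. They also generate the walks with fewer arcs than there are vertices in any directed graph. This suffices for shortest path problems with nonnegative costs.

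An *ideal criterion vector* is any $z^*$ with $z_i^*\ge\max\{f_i(P)\mid P\in S\}$ for all i. For weights $\lambda_i>0$ and $\rho\ge0$, the *augmented weighted Tchebycheff program* is

$$\min\ \Big\{\alpha+\rho\sum_i\big(z_i^*-f_i(P)\big)\Big\},\qquad \text{s.t. } \alpha\ge\lambda_i\big(z_i^*-f_i(P)\big),\ 1\le i\le k,\quad P\in S.$$

The *lexicographic* program minimizes α first and the sum second. The solutions of the lexicographic program are efficient, as are those of the augmented program when $\rho>0$. Let ω denote the optimal value, meaning the first-stage value in the lexicographic case. We do not normalize the weights.

## 3. Tchebycheff theory for perturbed programs

The following basic theorem is proved in Sections 4 to 7.

**Theorem 3.1.** *Fix d. Let $x=(x_1,\dots,x_d)$ and y be additive, and let y have integer labels. Let $R\ge1$ be an integer such that $|x(Q)|_\infty\le R$ for every derivation Q. Suppose some solution has $x=0$. Then, in deterministic time polynomial in the size and R, one can find a solution P with $x(P)\in[-1,1]^d$ such that*

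$$y(P)=\max\{y(P')\mid P'\in S,\ x(P')=x(P)\}.$$

In the rest of this section all data are rational and $0<\varepsilon<1$. *Fully polynomial* means deterministic and polynomial in the size and $1/\varepsilon$.

**Theorem 3.2.** *Fix d. Consider maximizing an additive function y over S subject to d constraints, each of the form $c_i(P)\le b_i$ or $c_i(P)\ge b_i$. Suppose that $b_i\ge0$ and that $c_i$ is additive with nonnegative labels. In fully polynomial time one can either establish that the program is infeasible, or find*

(a) *a right-hand side $\hat b$ that relaxes b and satisfies $|\hat b_i-b_i|\le\varepsilon b_i$ for all i, and*

(b) *an optimal solution of the program with right-hand side $\hat b$.*

**Proof.** Scale so that all labels, the $b_i$, and the numbers $h_i=\varepsilon b_i/2$ are integers. Truncate the labels of $c_i$ at $2b_i+1$. This does not change constraint i for any right-hand side in $[0,2b_i]$. Let $b^0$ be b with constraint i relaxed by $h_i$.

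If $b_i>0$, temporarily round the labels of $c_i$ to multiples of $h_i/n$, in the direction that favours feasibility. Each $c_i$ then takes $O(n^2/\varepsilon)$ values. Dynamic programming over these values either shows that b is infeasible or finds a solution that is feasible for $b^0$ with the unrounded labels.

In the second case, adjoin slacks $\sigma_i\in\{0,\dots,2^{m_i}-1\}$, where $n(2b_i+1)<2^{m_i}\le2n(2b_i+1)$. Each slack is a sum of $m_i$ choice nodes. Put

$$x_i=\frac{c_i\pm\sigma_i-b_i^0}{\max\{h_i,1/2\}},$$

with the plus sign for a constraint of type ≤. Some solution has $x=0$, and we may take $R=O(n/\varepsilon)$.

Apply Theorem 3.1, and let $\hat b_i$ be the resulting value of $c_i\pm\sigma_i$. Since it is an integer, it lies within $h_i$ of $b_i^0$, which gives (a). The solutions with the same x are exactly the solutions feasible for $\hat b$, each with its slacks. This gives (b).

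**Theorem 3.3.** *Fix k. Let an augmented or lexicographic weighted Tchebycheff program be given, with additive objectives of any sign and positive weights. In fully polynomial time one can find an ideal criterion vector $\hat z$ with*

$$0\le\lambda_i(\hat z_i-z_i^*)\le\varepsilon\omega,\qquad 1\le i\le k,$$

*and an optimal solution of the program in which $\hat z$ replaces $z^*$.*

**Proof.** First write $c_i=z_i^*-f_i$ with nonnegative labels. Let $m_i(v)$ be the maximum of $f_i$ over the derivations of v. Using additional leaves, charge $m_i(v)-m_i(w)$ whenever a choice node v takes its input w, and charge $z_i^*-m_i(o)$ once. The charges add up to $c_i$.

Consider the augmented program. Find a solution $P^0$ minimizing $\sum_i(\lambda_i+\rho)c_i$, and call the minimum $\bar\omega$. Then $\omega\le\bar\omega\le k\omega$. If $\bar\omega=0$, return $z^*$ and $P^0$.

Otherwise let $h=\varepsilon\bar\omega/k\le\varepsilon\omega$. Let q be a common denominator of $\bar\omega$, h and the labels of the $\lambda_ic_i$. Adjoin a variable τ, written in binary, that ranges over the multiples of $1/q$ from 0 to at least $2\bar\omega$. Apply Theorem 3.2, with tolerance $\varepsilon/2k$, to

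$$\max\ \Big\{\tau-\rho\sum_i c_i\Big\},\qquad\text{s.t. }\lambda_ic_i+\tau\le2\bar\omega-h,\quad 1\le i\le k.$$

This program is feasible, as $P^0$ with $\tau=0$ shows. We obtain an optimum for right-hand sides $\hat b_i\in[2\bar\omega-h,\,2\bar\omega]$. Rounding these down to multiples of $1/q$ changes nothing.

Put $\hat z_i=z_i^*+(2\bar\omega-\hat b_i)/\lambda_i$ and $\alpha=2\bar\omega-\tau$. The constraints become $\alpha\ge\lambda_i(\hat z_i-f_i)$, and the objective is equivalent to the augmented objective for $\hat z$. At an optimum for $\hat z$, the value α is a nonnegative multiple of $1/q$, and comparison with $P^0$ gives $\alpha\le\bar\omega+h\le2\bar\omega$. Hence the range of τ excludes no optimum.

For the lexicographic program, define $\bar\omega$ with $\rho=0$, and maximize a sufficiently large multiple of τ minus $\sum_i c_i$.

**Corollary 3.4.** *For the lexicographic program in Theorem 3.3, one may instead keep $z^*$ and find an optimal solution for weights satisfying $\lambda_i\le\hat\lambda_i\le\lambda_i/(1-\varepsilon)$.*

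**Proof.** We may assume $\omega>0$. Let $\hat\alpha\ge\omega$ be the first-stage optimum for $\hat z$, and put

$$\hat\lambda_i=\frac{\lambda_i\hat\alpha}{\hat\alpha-\lambda_i(\hat z_i-z_i^*)}.$$

Then $\hat\lambda_i(z_i^*-z_i)\le\hat\alpha$ if and only if $\lambda_i(\hat z_i-z_i)\le\hat\alpha$, and the same holds for strict inequalities. The two programs therefore have the same first-stage optimal solutions, and hence the same optimal solutions.

**Corollary 3.5.** *Fix k. Let each objective be additive with nonnegative integer labels, and let each be either maximized or minimized. In fully polynomial time one can find a set of efficient solutions such that, for every $P\in S$, some member is worse than P by a factor of at most $1+\varepsilon$ in every objective.*

**Proof.** Let y be the sum of the maximized objectives minus the sum of the minimized ones. Bound the former from below and the latter from above. Let each bound range over 0 and the powers of $1+\varepsilon/4$, from 1 up to the first power exceeding all objective values. Apply Theorem 3.2, with tolerance $\varepsilon/4$, to each of these polynomially many programs.

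A solution dominating an output would be feasible for the same $\hat b$ and would have larger y. Thus all outputs are efficient. Given P, take the tightest bounds on the grid that P satisfies. The corresponding output loses a factor of at most $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$ in each objective.

## 4. Convex majorants and states

From now on the data are those of Theorem 3.1, and *polynomial* refers to the size and R. Let $\Omega=[-1,1]^d$, and write $|A|$ for the volume of a set A. The constants $\kappa,\kappa_0,\kappa_1,\dots$ are at least 1 and depend only on d. The value of κ is fixed in Lemma 5.3.

Let $Y\ge1$ be an integer bound on $|y|$, and let L be the least integer with $2^{L-1}\ge32Y$. Put

$$\begin{gathered}M=(3d+3)(10L+4)+4,\qquad \beta=\frac1{2^{d+2}L},\qquad \eta=\frac1{\lceil4\kappa/\beta\rceil},\\ H=\frac{6M}{\eta^2},\qquad\delta=\frac{\beta}{24H},\qquad \mu=\frac1{4n(8R)^d},\qquad\theta_j=\frac{H^{L-j}}4\quad(1\le j\le L).\end{gathered}\tag{4.1}$$

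There will be L levels, with tolerance $\theta_j$ at level j. The numbers $L,M,H,1/\beta,1/\eta,1/\delta$ and $1/\mu$ are polynomially bounded.

A *convex function* will mean a maximum of finitely many affine functions on Ω. Such a function ψ *covers* P if $\psi(x(P))\ge y(P)$. Its *gap* is

$$G(x,s)=\psi(x)-s\cdot x+\max_{t\in\Omega}\{s\cdot t-\psi(t)\},$$

the height of ψ at x above its highest affine minorant of slope s. The following properties are immediate.

(G1) G is nonnegative and convex in each argument. It vanishes exactly when s is a subgradient at x. The difference $G(\cdot,s)-G(\cdot,s')$ is affine with gradient $s'-s$, and $G(x,\cdot)-G(x',\cdot)$ is also affine.

(G2) Changing ψ by at most θ changes G by at most 2θ.

(G3) If $x=\sum_j p_jw_j$ is a convex combination, then for every s
$$\sum_jp_jG(w_j,s)-G(x,s)=\sum_jp_j\psi(w_j)-\psi(x).$$
In particular, the left side does not depend on s.

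A set is *polyhedral* if it is a Boolean combination of rational halfspaces. Consider rational convex functions $\psi_1,\dots,\psi_\ell$, with gaps $G_j$, and nonempty open polyhedral sets of slopes $C_1\supseteq\dots\supseteq C_\ell$, where $\ell\le L$ and

$$\psi_1\equiv Y,\qquad C_1=\{s\mid |s|_1<2M\theta_1\},\qquad|\psi_{j+1}-\psi_j|\le\theta_j.$$

By (G2), $|G_{j'}-G_j|\le4\theta_j$ for $j'\ge j$. Define the *depth* of $x\in\Omega$, and a norm, by

$$\operatorname{dep}_\ell(x)=\min_{j\le\ell}\ \inf_{s\notin C_j}\frac{G_j(x,s)}{\theta_j},\qquad\|\xi\|=\max_{j\le\ell}\ \sup_{s,s'\in C_j}\frac{(s-s')\cdot\xi}{\theta_j}.$$

Let E be the unit ball of this norm, and put

$$W=\{\operatorname{dep}_\ell\ge M\},\qquad V_\ell=\{\operatorname{dep}_\ell\ge10\ell\},\qquad O=\{\operatorname{dep}_\ell>0\},\qquad V_0=\Omega.$$

Thus $W\subseteq V_\ell\subseteq O$. The sequence $(\psi_j,C_j)_{j\le\ell}$ is a *state of level ℓ* if

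(S1) for each $j\le\ell$, the function $\psi_j$ covers every solution with $x(P)\in V_{j-1}$;

(S2) W has diameter at most $\kappa H$ in the norm $\|\cdot\|$.

At level 1 we have $\operatorname{dep}_1(x)=2M(1-|x|_\infty)$ and $\|\xi\|=4M|\xi|_\infty$. Hence $W=\frac12\Omega$, and (S1) and (S2) hold. We call this state the *root*. In every state $E\subseteq\Omega$, and the boundary of Ω has depth zero.

**Lemma 4.2.** *In a state of level ℓ the following hold.*

(a) *If $\|\xi\|<\operatorname{dep}_\ell(x)$, then $x+\xi\in\Omega$ and $\operatorname{dep}_\ell(x+\xi)\ge\operatorname{dep}_\ell(x)-\|\xi\|$.*

(b) *Let φ be convex with $|\varphi-\psi_j|\le\theta_j$, where $j\le\ell$. At points of depth greater than 2, its subgradients lie in $C_j$. On the set of these points, $\varphi(x)-\bar s\cdot x$ is $\theta_j$-Lipschitz in $\|\cdot\|$ for every $\bar s\in C_j$.*

**Proof.** (a) Suppose first that $x'=x+\xi\in\Omega$. Fix j and $s\notin C_j$. A subgradient $s_0$ of $\psi_j$ at x lies in $C_j$. Let $s_1$ be the first point outside $C_j$ on the segment from $s_0$ to s. Then

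$$G_j(x',s_1)-G_j(x',s_0)=G_j(x,s_1)-(s_1-s_0)\cdot\xi\ge(\operatorname{dep}_\ell(x)-\|\xi\|)\theta_j>0.$$

Convexity gives $G_j(x',s)\ge G_j(x',s_1)$, and the depth bound follows. In general, this bound shows that the segment from x to $x+\xi$ cannot reach the boundary of Ω.

(b) By (G2), such a subgradient s at x has $G_j(x,s)\le2\theta_j$, so $s\in C_j$. The subgradient inequalities at two such points give the Lipschitz bound.

Call a solution P

- *tight* if $\operatorname{dep}_\ell(x(P))\ge10\ell$ and $y(P)\ge\psi_\ell(x(P))-2\theta_\ell$;
- *nearly tight* if $\operatorname{dep}_\ell(x(P))\ge10\ell-1$ and $y(P)\ge\psi_\ell(x(P))-3\theta_\ell$.

Since $H\ge3$, a nearly tight solution is tight at every earlier level.

A *v-pair* $(P,Q)$ is a solution P with a subderivation Q rooted at an occurrence of the node v. It is tight or nearly tight if P is. Put

$$u(P,Q)=x(P)-2x(Q).$$

The o-pairs are the pairs $(P,P)$, which we identify with the solutions.

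Two facts about fixed dimension will be used. First, polyhedral sets can be triangulated in polynomial time. Their vertices and volumes, and integrals of piecewise affine functions over them, can therefore be computed exactly. Second, a Boolean system of polynomial inequalities of bounded degree in a fixed number of variables can be decided in polynomial time, and a solution can be approximated to polynomially many bits [3].

For interior x, the minimum of $G_j(x,\cdot)$ over a closed polyhedral set is attained at a vertex of a subdivision that does not depend on x. Hence depth is piecewise affine, and the sets defined from it are computable polyhedral sets.

## 5. Sampling, lowering and splitting

Fix a state of level ℓ, and write $\psi=\psi_\ell$ and $\theta=\theta_\ell$. Choose a rational $\bar s\in C_\ell$ and let $g=y-\bar s\cdot x$. Running times in this section are also polynomial in the length of the description of the state.

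A *sample* consists of a list $A_v$ of nearly tight v-pairs for each node v. It must contain, for every tight v-pair $(P,Q)$, a *representative* $(\tilde P,\tilde Q)\in A_v$ with

$$\|x(\tilde P)-x(P)\|\le\delta,\qquad\|x(\tilde Q)-x(Q)\|\le\delta,\qquad g(\tilde P)\ge g(P).$$

**Lemma 5.1.** *Suppose that for each v we are given at most ν balls of radius $r\ge1$ whose union contains $x(Q)$ for every tight v-pair. Then a sample can be computed in polynomial time, counting ν and r as part of the size. Its number of pairs is bounded by a polynomial in $n,\nu,r$ and $1/\delta$ alone.*

**Proof.** From d vertices of E with largest determinant, construct a centred parallelepiped Π with $\Pi\subseteq(\delta/2n)E\subseteq d\Pi$. Tile space by a lattice of translates of Π, and round the x-label of each leaf to the centre of its tile. The rounded sum $\hat x(Q)$ of any derivation is within $\delta/2$ of $x(Q)$.

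Make a copy $(v,p)$ of v for each lattice point p within distance $r+1$ of the centre of one of its balls. There are $O(\nu(nr/\delta)^d)$ copies of each node. Call a derivation *retained* if each of its subderivations Q, rooted at w say, has $(w,\hat x(Q))$ among the copies. All tight solutions are retained.

For every two copies $(v,p)$ and $(o,q)$, maximize $g(P)$ over the v-pairs with P retained, $\hat x(Q)=p$ and $\hat x(P)=q$. This is a dynamic program on the copies, with one extra bit recording whether $(v,p)$ has been used. List each maximizer found if it is nearly tight.

For a tight pair, the maximizer with the same p and q satisfies the three required inequalities. By Lemma 4.2, its depth is smaller by at most δ, and its value of $\psi(x)-y$ is larger by at most $\delta\theta$. It is therefore nearly tight, and so it is listed.

**Lemma 5.2.** *From a sample one can compute, in polynomial time, a convex function $\psi^+$ such that*

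(a) *$|\psi^+-\psi|\le\theta$, and $\psi^+$ covers $A_o$ and every solution with $x(P)\in V_\ell$;*

(b) *$\int_W\psi^+\le\int_W\varphi+6\delta\theta|W|$ for every convex φ that covers $A_o$ and satisfies $|\varphi-\psi|\le\theta$.*

*The function $\psi^+$ is the maximum of $\psi-\theta$ and further affine functions: one for each member of $A_o$, and $O((nH/\delta)^d)$ others. Their coefficients have binary length bounded by a fixed polynomial.*

**Proof.** By (S2), the tiles of Lemma 5.1 cut W into $O((nH/\delta)^d)$ pieces of diameter at most δ. Choose a point q in each piece, and let its weight $m_q$ be the volume of the piece. Add the points $x(P)$, $P\in A_o$, with weight zero. Solve the following linear program for affine functions $l_q$:

$$\begin{aligned}\min\ &\sum_qm_ql_q(q),\\ \text{s.t. }&l_q\le\psi+(1-2\delta)\theta\quad\text{on }\Omega,\\&l_q(q)\ge\psi(q)-\theta,\qquad l_q(q)\ge l_{q'}(q)\quad\text{for all }q',\\&l_q(q)\ge y(P)\quad\text{if }q=x(P),\ P\in A_o.\end{aligned}$$

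The first constraint need only be imposed at the vertices of the cells on which ψ is affine.

By (S1), ψ covers $A_o$. Hence, for φ as in (b), the tangents of $\tilde\varphi=(1-2\delta)\varphi+2\delta\psi$ are feasible. Taking $\varphi=\psi$ shows that the program is feasible, and it is clearly bounded.

For an optimal solution, let $\varphi_0$ be the maximum of $\psi-\theta$ and the $l_q$. Then $\varphi_0(q)=l_q(q)$. By Lemma 4.2(b), the slopes of the $l_q$ lie in $C_\ell$, and $\varphi_0-\tilde\varphi$ is 2θ-Lipschitz on W. Therefore

$$\int_W\varphi_0\le\int_W\tilde\varphi+2\delta\theta|W|\le\int_W\varphi+4\delta\theta|W|.$$

Choose $l'_q$ with $l_q+\delta\theta\le l'_q\le l_q+2\delta\theta$ on Ω and with coefficients that are multiples of $\delta\theta/(4d+4)$. Since $C_\ell\subseteq C_1$, these coefficients have the stated length. Let $\psi^+$ be the maximum of $\psi-\theta$ and the $l'_q$. Then (b) holds, $|\psi^+-\psi|\le\theta$, and $A_o$ is covered.

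If P is tight and its representative lies at q, then

$$l_q(x(P))\ge y(\tilde P)+\bar s\cdot(x(P)-q)-\delta\theta\ge y(P)-\delta\theta,$$

so $l'_q$ covers P. Any other solution with $x(P)\in V_\ell$ is covered by $\psi-\theta$.

A *child* of the state is a state of level $\ell+1$ that extends it with $\psi_{\ell+1}=\psi^+$. Superscripts will refer to children.

**Lemma 5.3.** *Let $\ell<L$. For a suitable constant κ, there are children with pairwise disjoint slope sets $C^i\subseteq C_\ell$ such that the lost volume satisfies*

$$|W|-\sum_i|W^i|\le\kappa\eta|O|.$$

*There are at most $\kappa|O|/|E|$ children. They can be found in polynomial time, counting this bound as part of the size.*

**Proof.** Let G be the gap of $\psi^+$. Put

$$b=M\theta_{\ell+1}=\eta^2\theta/6,\qquad D(T)=\{s\mid G(T,s)<b\}.$$

For $T\in W$, property (G2) gives $D(T)\subseteq C_\ell$. Whatever $C^i$ is chosen, we will have $W^i=\{T\in W\mid D(T)\subseteq C^i\}$.

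*Construction.* We choose sets $B_i=\{s\mid G(t_i,s)\le a_i\}$ one at a time. Call $T\in W$ *undecided* if $D(T)$ misses all sets chosen so far. Call a simplex with vertices $w_0,\dots,w_d\in\Omega$ *admissible* if $w_0$ is undecided and some $s_0\in D(w_0)$ has $G(w_j,s_0)\le\theta$ for all j.

While undecided points remain, take an admissible simplex Δ whose volume is at least half the supremum. Let $t=t_i$ be a rational point of Δ whose barycentric coordinates are all at least $1/(2d+2)$. Choose $a_i\in[4\theta,5\theta]$ as described below, and let

$$C^i=\{s\in C_\ell\mid G(t_i,s)<a_i\}\setminus(B_1\cup\dots\cup B_{i-1}).$$

Empty sets $C^i$ are discarded. Condition (S1) holds for the children by Lemma 5.2(a).

*Diameter.* Let $G(t,s)\le5\theta$. Applying (G3) to s and $s_0$ gives $G(w_j,s)\le\kappa_0\theta$ for all j, where $\kappa_0=12d+12$.

Suppose also that $s\in D(T)$ for an undecided T. Each point $T+(w_j-T)/2\kappa_0$ then has gap at most $b+\theta/2\le\theta$ with respect to s. Any d of these points form an admissible simplex with T. Consequently, replacing a vertex of Δ by T multiplies its volume by at most $2(2\kappa_0)^d$. This number therefore bounds the absolute values of the barycentric coordinates of T.

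Let $\Delta^+$ be the set of points of Ω that obey this bound. It is convex, it contains t, and $|\Delta^+|\le\kappa_1|\Delta|$. We have shown that it contains every undecided T for which $D(T)$ meets $B_i$. In particular, $W^i\subseteq\Delta^+$.

For $s,s'\in B_i$, the affine function $G(\cdot,s)-G(\cdot,s')$ has absolute value at most $\kappa_0\theta$ at the vertices of Δ. Hence

$$(s-s')\cdot(T-T')\le\kappa_2\theta=\kappa_2H\theta_{\ell+1}\qquad(T,T'\in\Delta^+).$$

Together with $W^i\subseteq W$, this gives (S2) for the child, provided $\kappa\ge\kappa_2$.

*Choice of $a_i$.* Call an undecided T *cut at a* if $D(T)$ contains both a slope with $G(t,s)\le a$ and a slope with $G(t,s)\ge a$. If $D(T)$ meets $B_i$ and T is not cut at $a_i$, then $T\in W^i$.

For $T\in\Omega$, put $F(r)=\psi^+(t+r(T-t))$ and

$$h(T)=F(0)-F(1)+F'_-(1).$$

By convexity, h is nondecreasing along every ray from t. Let $T^\pm=t+(1\pm\eta)(T-t)$. For $s\in D(T)$ we have

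$$G(t,s)=G(T,s)+F(0)-F(1)+s\cdot(T-t),$$

$$\frac{F(1)-F(1-\eta)-b}{\eta}\le s\cdot(T-t)\le\frac{F(1+\eta)-F(1)+b}{\eta}.$$

Here and in the next display, the upper bound applies when $T^+\in\Omega$. Compare the two secants with the tangents at $T^-$ and $T^+$. With $\zeta=3b/\eta=\eta\theta/2$, this gives

$$h(T^-)-\zeta<G(t,s)<h(T^+)+\zeta.$$

The sets $X(a)=\{T\in\Delta^+\mid h(T)\le a\}$ are star-shaped about t. For $a\in[4\theta,5\theta]$, a point cut at a lies in the dilate of $X(a+\zeta)$ about t by the factor $1/(1-\eta)$. It lies outside the dilate of $X(a-\zeta)$ by the factor $1/(1+\eta)$. The second dilate is contained in the first, so the cut points have volume at most

$$\frac{|X(a+\zeta)|}{(1-\eta)^{d}}-\frac{|X(a-\zeta)|}{(1+\eta)^{d}}\le|X(a+\zeta)|-|X(a-\zeta)|+\kappa_3\eta|\Delta^+|.$$

For the $1/\eta$ values $a=4\theta+m\eta\theta$, $0\le m<1/\eta$, the differences $|X(a+\zeta)|-|X(a-\zeta)|$ sum to at most $|\Delta^+|$. Let $a_i$ be the value that cuts the least volume. The volume lost in this round is then at most $\kappa_4\eta|\Delta|$.

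*Total loss.* Let $\Delta^-=t+\frac12(\Delta-t)$. Suppose $x\in\Delta^-$ also lies in a later simplex, with vertex $w_0'$ and slope $s_0'$. Write $x=(t+w)/2$ with $w\in\Delta$. By (G3),

$$G(t,s_0')\le2G(x,s_0')+2\theta\le4\theta.$$

Thus $s_0'\in B_i$, although $w_0'$ was undecided. This contradiction shows that the sets $\Delta^-$ are disjoint.

A point $x\in\Delta^-$ has barycentric coordinate at least $1/(4d+4)$ at $w_0$. For $j\le\ell$ and $s\notin C_j$, property (G3) gives

$$(M-4)\theta_j\le G(w_0,s)\le(4d+4)\big(G(x,s)+\theta\big)\le(4d+4)\big(G_j(x,s)+5\theta_j\big).$$

By (4.1), $G_j(x,s)\ge\theta_j$, so $x\in O$. Hence the volumes of all the chosen simplices sum to at most $2^d|O|$. This proves the bound on the lost volume.

*Number of rounds.* Let $w_0$ be undecided, and let $s_0$ be a subgradient of $\psi^+$ at $w_0$. By Lemma 4.2, $G(\cdot,s_0)\le\theta$ on $w_0+E$. Thus $|\Delta|\ge|E|/\kappa_5$ in every round, and there are at most $2^d\kappa_5|O|/|E|$ rounds. None of the constants so far depends on κ, and we take $\kappa=\max\{\kappa_2,2^d\kappa_4,2^d\kappa_5\}$.

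Finally, $\|\xi\|\le4M(\theta_1/\theta_L)|\xi|_\infty$, so $\log(1/|\Delta|)$ is polynomially bounded. The undecided set and the cut sets are polyhedral. Admissibility together with a lower bound on volume is a system of bounded degree in $d(d+2)$ variables. Trying powers of 2 as the lower bound therefore finds Δ in polynomial time. Since $\Delta\subseteq\Omega$ has volume bounded below as above, t can be taken with binary length bounded by a fixed polynomial.

## 6. Solution procedure

For a state of level ℓ, with its sample and its function $\psi^+$, define

$$\gamma=\frac1{\theta_\ell}\int_W(\psi_\ell-\psi^+),\qquad U_v=\bigcup_{(P,Q)\in A_v}\big(u(P,Q)+(1-3\delta\ell)E\big).$$

The radius $1-3\delta\ell$ lies between 1/2 and 1. The *surplus* of the state is

$$\Phi=|W|-\gamma-\mu\sum_v|U_v|-(L-\ell+1)\beta|O|.\tag{6.1}$$

The three subtracted terms guard against three failures: losing contact with the solutions, needing too large a recursion, and having too many children. The procedure is as follows.

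*Step 1.* Form the root. Compute a sample by Lemma 5.1, using the single ball of radius $4MR$ about the origin. Compute $\psi^+$ by Lemma 5.2.

*Step 2.* If the current state has level L, go to Step 7.

*Step 3.* For each v, choose a maximal subset $F_v$ of $\{u(P,Q)\mid(P,Q)\in A_v\}$ whose points are at mutual distance greater than 1.

*Step 4.* Form the children by Lemma 5.3.

*Step 5.* For each child, compute a sample by Lemma 5.1. For node v use the balls of radius $2H$, in the child's norm, about the points $-(u'+u)/2$ with $u'\in F_o$ and $u\in F_v$. Then compute the child's $\psi^+$ and its surplus.

*Step 6.* Make a child of largest surplus the current state. Go to Step 2.

*Step 7.* Return any solution in $A_o$. Stop.

The balls in Step 5 satisfy the hypothesis of Lemma 5.1. Indeed, a pair that is tight for the child is tight for the parent, and

$$x(Q)=-\tfrac12\big(u(P,P)+u(P,Q)\big).$$

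So $x(Q)$ lies within $1+3\delta\le2$ of one of the centres in the parent's norm. Since $C^i\subseteq C_\ell$, the child's norm is between 1 and H times the parent's norm.

## 7. Convergence

We show that some child always has positive surplus. The first lemma says that the children share out the partial solutions of their parent.

**Lemma 7.1.** *For each node v, the sets $U_v^i$ are pairwise disjoint subsets of $U_v$. The sets $O^i$ are pairwise disjoint subsets of O.*

**Proof.** Depth cannot increase from parent to child. At a point of $O^i$, every subgradient of $\psi_{\ell+1}$ lies in $C^i$. This proves the second statement.

A pair listed by a child is tight for the parent, so its value of u is within 3δ of a value listed by the parent. Also $E^i\subseteq E$. Hence $U_v^i\subseteq U_v$.

Put $m=\ell+1\ge2$. Suppose that two different children list v-pairs $(P,Q)$ and $(P',Q')$ with

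$$u(P,Q)+\xi=u(P',Q')+\xi',$$

where ξ and ξ′ have norm at most 1 in the respective children. Write $X=x(P)$ and $X'=x(P')$. By Lemma 4.2(a), the points $X\pm\xi$ and $X'\pm\xi'$ have depth at least $10m-2$ in the respective children.

Exchange Q and Q′. This gives two solutions whose y-values sum to $y(P)+y(P')$. Since $x(Q')-x(Q)=\frac12(X'+\xi'-X-\xi)$, their x-values are

$$p=\frac{(X-\xi)+(X'+\xi')}2,\qquad p'=\frac{(X+\xi)+(X'-\xi')}2.$$

Both lie in $V_0=\Omega$. Suppose inductively that $p,p'\in V_{j-1}$, where $j\le m$. The function $\psi_j$ is common to the two children. By (S1) and near tightness,

$$\psi_j(p)+\psi_j(p')\ge y(P)+y(P')\ge\psi_j(X)+\psi_j(X')-6\theta_j.$$

By Lemma 4.2(b), $\psi_j(X+\xi)+\psi_j(X-\xi)\le2\psi_j(X)+2\theta_j$, and likewise at X′. Hence the right sides of (G3) for the two midpoints p and p′ sum to at most $8\theta_j$. Both are nonnegative, so for every s

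$$\tfrac12G_j(X-\xi,s)+\tfrac12G_j(X'+\xi',s)\le G_j(p,s)+8\theta_j,\tag{7.2}$$

and the corresponding inequality holds for p′.

If $j<m$, the set $C_j$ is also common to the two children. For $s\notin C_j$, inequality (7.2) gives $G_j(p,s)\ge(10m-10)\theta_j$, and similarly for p′. The same bounds were obtained at all smaller indices. Hence $p,p'\in V_j$, and the induction continues.

At $j=m$, let s be a subgradient of $\psi_m$ at p. It lies outside the slope set of at least one of the two children. The left side of (7.2) is then at least $(5m-1)\theta_m\ge9\theta_m$, while the right side is $8\theta_m$. This is a contradiction.

The next lemma says that separating the children creates little room for further lowering.

**Lemma 7.3.** *The values of γ for a state and its children satisfy*

$$\sum_i\gamma^i\le\gamma+12\delta H|W|+\Big(|W|-\sum_i|W^i|\Big).$$

**Proof.** Write $\psi,\theta$ for $\psi_\ell,\theta_\ell$, and $\psi',\theta'$ for $\psi_{\ell+1},\theta_{\ell+1}$. Let G be the gap of ψ′. Let $\varphi_i$ be the function that Lemma 5.2 produces for child i.

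For each P in the parent's list $A_o$, we construct an affine function $l_P$ that covers P and satisfies

$$l_P\le\psi'+\theta'\ \text{ on }\Omega,\qquad l_P\le\varphi_i\ \text{ on }W^i\text{ for every }i.\tag{7.4}$$

If $l_P$ has slope s, the first condition implies $l_P\le\psi'+\theta'-G(\cdot,s)$. Since $\varphi_i\ge\psi'-\theta'$, the second condition then holds at every T with $G(T,s)\ge2\theta'$. Let $x=x(P)$.

*Case 1: $x\in V^i_{\ell+1}$ for some i.* Let $l_P$ be a tangent of $\varphi_i$ at x. It covers P and lies below $\varphi_i$. By Lemma 4.2(b), its slope s lies in $C^i$. Thus $G(T,s)\ge M\theta'$ on the sets W of all other children, and (7.4) follows.

*Case 2: x lies in no $V^i_{\ell+1}$.* Since x is interior to Ω, the set $K=\{\sigma\mid G(x,\sigma)\le\theta'\}$ is a convex body. Let s be its centroid, and put $l_P=\psi'+\theta'-G(\cdot,s)$. This function is affine, lies below $\psi'+\theta'$, and has $l_P(x)\ge\psi'(x)\ge y(P)$.

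Suppose that $G(T,s)<2\theta'$ for some $T\in W^i$. The affine function $\chi=G(T,\cdot)-G(x,\cdot)$ is at least $-\theta'$ on K and at most $2\theta'$ at s. The centroid satisfies $s-(K-s)/d\subseteq K$ [6]. Therefore $\chi\le(3d+2)\theta'$ on K.

Let $s_0$ be a subgradient of ψ′ at x, so that $\chi(s_0)\ge0$. If $G(x,\sigma)=r\theta'$ with $r>1$, then $s_0+(\sigma-s_0)/r\in K$, and hence $\chi(\sigma)\le r(3d+2)\theta'$. Thus, for every σ,

$$G(T,\sigma)\le(3d+3)\max\{G(x,\sigma),\theta'\}.$$

Now let $j\le\ell+1$, and let σ lie outside the jth slope set of child i. Then

$$(M-4)\theta_j\le G(T,\sigma)\le(3d+3)\big(G_j(x,\sigma)+4\theta_j\big).$$

By (4.1), $G_j(x,\sigma)\ge10L\theta_j$. This puts x in $V^i_{\ell+1}$, contrary to assumption. So (7.4) holds in this case too.

Let φ be the maximum of $\psi'-\theta'$ and all the $l_P$. Then $|\varphi-\psi'|\le\theta'$, and $\varphi\le\varphi_i$ on $W^i$. Hence

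$$\frac1{\theta'}\int_W(\psi'-\varphi)\ge\sum_i\gamma^i-\Big(|W|-\sum_i|W^i|\Big).$$

The convex function $(\theta\varphi+\theta'\psi)/(\theta+\theta')$ covers $A_o$ and differs from ψ by at most θ. Applying Lemma 5.2(b) to it and rearranging gives

$$\frac1{\theta'}\int_W(\psi'-\varphi)\le\frac1\theta\int_W(\psi-\psi')+6\delta(H+1)|W|.$$

The last two displays prove the lemma.

**Proof of Theorem 3.1.** *The surplus stays positive.* At the root, $|W|=1$. The function $\psi^+$ covers a solution with $x=0$, so Jensen's inequality gives $\int_W\psi^+\ge-Y$. Thus $\gamma\le2Y/\theta_1\le1/4$. Moreover $U_v\subseteq[-4R,4R]^d$ and $|O|\le2^d$. Each subtracted term in (6.1) is therefore at most 1/4, and $\Phi\ge1/4$.

For a state of level less than L, Lemmas 5.3, 7.1 and 7.3 give

$$\sum_i\Phi^i\ge\Phi+\beta|O|-2\kappa\eta|O|-12\delta H|W|\ge\Phi.$$

The last inequality follows from (4.1) and $W\subseteq O$. Hence Step 6 always finds a child of positive surplus.

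*The output is correct.* Suppose that $A_o$ were empty in a selected state. Then $\varphi=\psi_\ell-\theta_\ell$ would be allowed in Lemma 5.2(b), giving

$$\gamma\ge(1-6\delta)|W|\ge|W|-\beta|O|.$$

This contradicts $\Phi>0$. So Step 7 returns a solution P that is nearly tight at level L. In particular $x(P)\in V_{L-1}\subseteq\Omega$. By (S1), every solution P′ with $x(P')=x(P)$ satisfies

$$y(P')\le\psi_L(x(P))\le y(P)+3\theta_L=y(P)+\tfrac34.$$

Since y is integer valued, $y(P')\le y(P)$.

*The time is polynomial.* In a selected state, $\Phi>0$ and $\gamma\ge-|W|$. Also $|W|\le(\kappa H)^d|E|$ by (S2). Therefore

$$\frac{|U_v|}{|E|}\le\frac{2(\kappa H)^d}\mu,\qquad\frac{|O|}{|E|}\le\frac{2(\kappa H)^d}\beta.$$

The second bound limits the number of rounds and children in Step 4. The balls of radius 1/2 about the points of $F_v$ are disjoint and lie in $U_v$. So the first bound limits the number of points in $F_v$, and with it the size of every sample in Step 5.

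These bounds are the same at all levels. Each level thus adds to the state a polynomial number of affine functions and of pairs $(t_i,a_i)$, all of binary length bounded by a fixed polynomial. The descriptions of all states formed remain polynomial, and so does the work at each of the L levels. The theorem is proved.

## 8. Concluding remarks

For a fixed number of additive objectives over a recursion, each Tchebycheff program with positive weights in the procedure of [15] can be replaced by a nearby one that is solved exactly in fully polynomial time. The vectors shown to the decision-maker remain nondominated in the original problem. By Corollary 3.4, it is enough in the lexicographic case to let the algorithm adjust the sampled weights.

Two of the restrictions are necessary unless P = NP.

First, the dependence on $1/\varepsilon$ cannot be replaced by a polynomial in $\log(1/\varepsilon)$. Let $f_1$ be the sum of a subset of given positive integers with total A. Take $f_2=-f_1$, $z^*=(A,0)$ and $\lambda=(1,1)$. With $\varepsilon<1/A$, a solution of the perturbed lexicographic program has original Tchebycheff distance less than $\omega+1$. It is therefore optimal for the original first stage, and it decides the partition problem.

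Second, d cannot be part of the input in Theorem 3.2. The constraints of the stable set problem have right-hand side 1, and relaxing them with $\varepsilon=1/2$ changes nothing.

The perturbation is chosen by the algorithm, and no claim is made for a prescribed or a random perturbation. The degree of the polynomial grows with the number of objectives and is large, so the procedure is not proposed for practical use in its present form. The proof uses the recursion only in Lemmas 5.1 and 7.1. Feasible sets without a small recursion, such as that of the assignment problem, are not covered.
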